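# Input-Saturated Output-Admissible Sets: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the main result of Gautam and Nicotra on observable single-input linear systems with saturated stabilizing feedback and compact polyhedral constraints. A scalar example shows that the result is false as printed: their set, as defined by trajectories, need not be convex, and their algorithm can discard part of the classical output admissible set. We prove two corrected statements from first principles. The first keeps their trajectory definition and replaces "polyhedron" by "finite union of polyhedra". It obtains finite determination from one compactness argument, assuming that every non-empty compact invariant subset contains an equilibrium. The second uses a recursion of Alamo et al. and gives a safe, invariant, convex polytope with no such assumption. This polytope contains the classical set, strictly so unless the input constraint is redundant.

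## I. Introduction

The Maximal Output Admissible Set (MOAS) of Gilbert and Tan [1] collects the initial conditions from which a linear system never violates its constraints. It underlies the design of reference governors [2]. Finite determination of such sets has also been studied for piecewise-affine systems [3], nonlinear systems [4], [5], and linear difference inclusions [6]. A typical sufficient condition is that the whole constraint set lies in a basin of attraction [5, Theorem 11].

Larger sets become available if the input is allowed to saturate [7], [8]. Milani [9] and Alamo et al. [10] construct invariant polyhedra that extend into the saturated regions. Gautam and Nicotra [11] include references and output constraints, and define a set $\tilde\Omega_\infty$ by propagating constraints in three regions and sharing them. Their main result, [11, Proposition 3], states that $\tilde\Omega_\infty$ is admissible and contains the tightened MOAS. In the absence of limit cycles, it also states that the set is polyhedral, finitely determined, safe, and forward invariant.

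This statement cannot be proved in full, because it is false when "polyhedral" means convex, as it does in [11]. Under the standing assumptions of [11], we prove the following.

- For the set that [11] defines by trajectories, all the conclusions hold if inclusions are non-strict and "polyhedral" means a finite union of polytopes (Proposition 2). "Limit cycle" has the broad meaning used in the proof in [11].
- For a different recursion, all the conclusions hold, convexity included, without the limit-cycle hypothesis. The set is strictly larger than the tightened MOAS unless the input constraint is redundant (Proposition 3).

The argument in [11] uses separate termination results for the saturated and non-saturated regions, a theorem of [1], and a lemma on limit sets. Here these are replaced by one application of the nested compact sets theorem, a variant of the standard argument in [1]–[5]. The recursion in Proposition 3 and the reason for its convexity are due to [10]; we adapt them to references and outputs. No result from these papers is assumed.

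Sections II and III fix the notation and the statement. Section IV contains the compactness argument, Section V the main results, and Section VI the counterexamples.

## II. Notation

A polyhedron is a finite intersection of closed half-spaces, and a polytope is a bounded polyhedron. The interior of $\mathcal W$ is $\operatorname{Int}\mathcal W$, and $\lambda\mathcal W=\{\lambda w\mid w\in\mathcal W\}$. The $k$-th iterate of a map $F$ is $F^k$, where $k\in\mathbb N=\{0,1,\dots\}$. A *slice* of a set of pairs $(x,r)$ is obtained by fixing $r$.

## III. Problem Setting

We use the assumptions of [11]. The system is

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R$, and $(A,C)$ observable. The input interval $\mathcal U=[\underline u,\overline u]$ and the output polytope $\mathcal Y$ have the origin in their interiors. The gain $K$ makes $\hat A=A-BK$ Schur.

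Fix $G_x\ne0$ and $G_u$ with $G_x=AG_x+BG_u$, and put $G_y=CG_x+DG_u$. For $\epsilon\in(0,1)$, let

$$\mathcal R=\{r\in\mathbb R\mid G_ur\in\mathcal U,\ G_yr\in\mathcal Y\},\qquad \mathcal Z=\mathbb R^n\times(1-\epsilon)\mathcal R .$$

The desired equilibria form the set $\Sigma^\epsilon=\{(G_xr,r)\mid r\in(1-\epsilon)\mathcal R\}$. We write $z=(x,r)$.

### A. Maximal Output Admissible Set

The linear feedback and its closed loop are

$$v(z)=G_ur-K(x-G_xr),\qquad L(z)=(Ax+Bv(z),\,r).$$

The map $L$ multiplies the error $e=x-G_xr$ by $\hat A$. The tightened MOAS is $\tilde{\mathcal O}_\infty=\{z\mid L^k(z)\in\mathcal X_0,\ \forall k\in\mathbb N\}$, where

$$\mathcal X_0=\{z\in\mathcal Z\mid v(z)\in\mathcal U,\ Cx+Dv(z)\in\mathcal Y\}.$$

### B. Maximal Input-Saturated Output-Admissible Set

Let $\sigma$ be the projection of $\mathbb R$ onto $\mathcal U$. The saturated closed loop is the continuous map

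$$F(z)=(Ax+B\sigma(v(z)),\,r).$$

A set $\mathcal W$ is *safe* if $Cx+D\sigma(v(z))\in\mathcal Y$ for all $z\in\mathcal W$, and *forward invariant* if $F(\mathcal W)\subseteq\mathcal W$. The largest set with both properties is $\Omega_\infty$. Since $F=L$ on $\mathcal X_0$, the set $\tilde{\mathcal O}_\infty$ has both.

### C. Problem Statement

The regions $\mathcal S,\overline{\mathcal S},\underline{\mathcal S}$ are the parts of $\mathcal Z$ where $v\in\mathcal U$, $v\ge\overline u$, and $v\le\underline u$, respectively. If $I-A$ is invertible and $\gamma=-K(I-A)^{-1}B\ge1$, then [11] imposes the *control authority constraints*

$$-Kx\le(1-\tfrac\epsilon2)\gamma\,\overline u\ \text{ on }\overline{\mathcal S},\qquad -Kx\ge(1-\tfrac\epsilon2)\gamma\,\underline u\ \text{ on }\underline{\mathcal S}.\tag{1}$$

Let $\mathcal X_+$ and $\mathcal X_-$ consist of the safe points of $\overline{\mathcal S}$ and $\underline{\mathcal S}$ that satisfy (1) when it is imposed. The constraint set

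$$\mathcal X=\mathcal X_0\cup\mathcal X_+\cup\mathcal X_-$$

is a union of three polyhedra, on each of which $F$ is affine. Written as a formula, the definition in [11, Section V] is

$$\tilde\Omega_i=\{z\in\mathcal Z\mid F^k(z)\in\mathcal X\text{ whenever }z,\dots,F^k(z)\text{ changes region at most }i\text{ times}\}.\tag{2}$$

It does not matter to which region the common boundary points are assigned. These sets decrease to $\tilde\Omega_\infty=\bigcap_i\tilde\Omega_i$. The goal is to establish

$$\tilde{\mathcal O}_\infty\subseteq\tilde\Omega_\infty\subseteq\Omega_\infty,\tag{3}$$

together with safety, forward invariance, and a finite description by linear inequalities.

A *limit cycle* will mean a non-empty compact forward invariant set containing no equilibrium. The proof in [11] takes the absence of limit cycles to mean that the only invariant sets in $\tilde\Omega_\infty$ consist of equilibria. Our hypothesis is no stronger than that. We do not treat the case in which only periodic orbits are excluded.

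**Remark 1.** The sets (2) are identified in [11] with the output of a recursion on constraint rows, implemented in its Algorithm 3. Section VI shows that the two constructions differ, and that [11, Proposition 3] fails for each. Below, $\tilde\Omega_i$ always means (2).

### D. Solution Approach

We count time steps instead of transitions. For $\mathcal W\subseteq\mathcal Z$, define

$$\mathcal W^{[k]}=\{z\mid F^j(z)\in\mathcal W,\ 0\le j\le k\},\qquad \mathcal W^{[\infty]}=\bigcap_k\mathcal W^{[k]}.$$

Then $\mathcal W^{[\infty]}$ is the largest forward invariant subset of $\mathcal W$. The main step is to remove a neighborhood of $\Sigma^\epsilon$ from the constraint set and show that trajectories can stay in the remainder only for a bounded time.

## IV. Constraint Propagation

**Lemma 1.** *If $\mathcal W\subseteq\mathcal Z$ is closed and safe, then $\mathcal W^{[k]}$ is compact for $n-1\le k\le\infty$.*

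*Proof.* These sets are closed because $F$ is continuous. On $\mathcal W^{[n-1]}$, the first $n$ inputs and outputs are bounded. Hence so are $Cx,CAx,\dots,CA^{n-1}x$, and observability bounds $x$. The interval $\mathcal R$ is bounded too, since $G_u=0$ and $G_y=0$ would make $G_x$ an unobservable eigenvector of $A$. ∎

### A. Non-Saturated Region

**Lemma 2.** *For some $\delta>0$, the set $\mathcal N=\{z\in\mathcal Z\mid \|x-G_xr\|<\delta\}$ is contained in $\tilde{\mathcal O}_\infty$.*

*Proof.* Under $L$, the input and output at time $k$ are

$$(G_ur,\,G_yr)+\bigl(-K\hat A^ke,\ (C-DK)\hat A^ke\bigr).$$

The first term lies in $(1-\epsilon)(\mathcal U\times\mathcal Y)$, a compact subset of $\operatorname{Int}(\mathcal U\times\mathcal Y)$. The second is bounded by a constant times $\|e\|$, uniformly in $k$. ∎

### B. Saturated Regions

The next lemma is the reason why [11] introduces (1).

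**Lemma 3.** *Every equilibrium of $F$ in $\mathcal X$ belongs to $\Sigma^\epsilon$.*

*Proof.* Let $F(z)=z\in\mathcal X$. If $v(z)\in\mathcal U$, then $e=\hat Ae$, so $e=0$.

Suppose that $v(z)>\overline u$, so that $(I-A)x=B\overline u$. The range of $I-A$ then contains $B$, and hence the range of the invertible matrix $I-A+BK$. Thus $I-A$ is invertible, $-Kx=\gamma\overline u$, and $-KG_x=\gamma G_u$. This gives

$$0<v(z)-\overline u=(\gamma-1)(\overline u-G_ur).$$

Since $G_ur<\overline u$, we get $\gamma>1$. So (1) is imposed, and $-Kx=\gamma\overline u$ violates it. The case $v(z)<\underline u$ is symmetric. ∎

### C. Finite Determination

**Proposition 1.** *Let $\mathcal W$ be closed and safe, with $\tilde{\mathcal O}_\infty\subseteq\mathcal W\subseteq\mathcal Z$. If every non-empty compact forward invariant subset of $\mathcal W$ meets $\Sigma^\epsilon$, then $\mathcal W^{[\infty]}=\mathcal W^{[k]}$ for some $k\in\mathbb N$.*

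*Proof.* The set $\mathcal V=\mathcal W\smallsetminus\mathcal N$ is closed and safe. By Lemma 1, the nested sets $\mathcal V^{[k]}$ are eventually compact. Their intersection is compact, forward invariant, and disjoint from $\Sigma^\epsilon$, so it is empty. Hence $\mathcal V^{[k]}=\emptyset$ for some $k$.

Every trajectory starting in $\mathcal W^{[k]}$ therefore visits $\mathcal N$ by time $k$. By Lemma 2, it stays in $\tilde{\mathcal O}_\infty\subseteq\mathcal W$ from then on. ∎

## V. Constraint Sharing

### A. The Limit Set

We can now prove the corrected form of [11, Proposition 3].

**Proposition 2.** *The limit $\tilde\Omega_\infty$ of the sets (2) is compact, safe, forward invariant, and of non-zero measure, and it satisfies (3). If it contains no limit cycle in the sense of Section III-C, then there is $k\in\mathbb N$ such that $\tilde\Omega_\infty=\tilde\Omega_k$ and $\tilde\Omega_\infty$ is a union of at most $3^{k+1}$ polytopes.*

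*Proof.* A trajectory changes region at most $i$ times in $i$ steps. Therefore

$$\mathcal X^{[\infty]}\subseteq\tilde\Omega_i\subseteq\mathcal X^{[i]}.\tag{4}$$

It follows that $\tilde\Omega_\infty=\mathcal X^{[\infty]}$, which is compact by Lemma 1.

- **Safe and Forward Invariant:** $\mathcal X^{[\infty]}$ is a forward invariant subset of the safe set $\mathcal X$. In particular, it lies in $\Omega_\infty$.

- **Non-zero Measure:** $\tilde{\mathcal O}_\infty$ is a forward invariant subset of $\mathcal X$, so $\mathcal N\subseteq\tilde{\mathcal O}_\infty\subseteq\mathcal X^{[\infty]}$. This also completes (3).

- **Finitely Determined:** A non-empty compact forward invariant subset of $\mathcal X$ lies in $\tilde\Omega_\infty$. By hypothesis it contains an equilibrium, which is in $\Sigma^\epsilon$ by Lemma 3. Proposition 1 gives $\mathcal X^{[\infty]}=\mathcal X^{[k]}$, and (4) gives $\tilde\Omega_\infty=\tilde\Omega_k$.

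- **Union of Polytopes:** For each $j=0,\dots,k$, prescribe one of $\mathcal X_0,\mathcal X_+,\mathcal X_-$ to contain $F^j(z)$. Since $F$ is affine on each of them, the prescription defines a polyhedron. These $3^{k+1}$ polyhedra have the compact union $\mathcal X^{[k]}$. ∎

### B. Recovering Convexity

Convexity is obtained by imposing each constraint for both the saturated and the non-saturated input. This is the SNS-invariance of [10]. For $\mathcal P\subseteq\mathcal Z$, let

$$\Phi(\mathcal P)=\{z\in\mathcal Z\mid Cx+Du\in\mathcal Y,\ (Ax+Bu,r)\in\mathcal P\ \text{ for both }u=v(z)\text{ and }u=\sigma(v(z))\},$$

and define

$$\mathcal P_0=\tilde{\mathcal O}_\infty,\qquad \mathcal P_{i+1}=\Phi(\mathcal P_i).\tag{5}$$

We call the input constraint *redundant* if deleting the condition $v(z)\in\mathcal U$ from $\mathcal X_0$ leaves $\tilde{\mathcal O}_\infty$ unchanged.

**Proposition 3.** *For every $i\ge1$, the set $\mathcal P_i$ is a safe, forward invariant polytope, and $\tilde{\mathcal O}_\infty\subseteq\mathcal P_i\subseteq\Omega_\infty$. The first inclusion is strict if the input constraint is not redundant.*

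*Proof.*

- **Polyhedral and Finitely Determined:** Trajectories that stay in $\mathcal X_0$ follow $L$ and converge to a point of $\Sigma^\epsilon$. Proposition 1 therefore applies to $\mathcal X_0$, and $\mathcal P_0=\mathcal X_0^{[\infty]}=\mathcal X_0^{[k]}$ is a polyhedron.

  If $\mathcal P$ is a polyhedron, then $\Phi(\mathcal P)$ is defined in $\mathcal Z$ by finitely many rows $a(z)+bu\le0$, with $a$ affine. We have $\max\{v,\sigma(v)\}=\max\{v,\underline u\}$ and $\min\{v,\sigma(v)\}=\min\{v,\overline u\}$. So a row holds for both inputs exactly when

  $$a(z)+bv(z)\le0\quad\text{and}\quad a(z)+\min\{b\underline u,\,b\overline u\}\le0.\tag{6}$$

  Both inequalities are affine in $z$. By induction, every $\mathcal P_i$ is a polyhedron.

- **Safe and Forward Invariant:** Safety is part of the definition of $\Phi$. The two inputs agree on $\mathcal P_0$, so $\mathcal P_0\subseteq\mathcal P_1$. Since $\Phi$ preserves inclusions, the sequence increases, and $F(\mathcal P_i)\subseteq\mathcal P_{i-1}\subseteq\mathcal P_i$. Hence $\mathcal P_i\subseteq\Omega_\infty$, and $\mathcal P_i$ is bounded by Lemma 1.

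- **Strictly Larger:** Take $z\in\mathcal Z\smallsetminus\mathcal P_0$ whose linear response always satisfies the output constraints. Its $L$-trajectory enters $\mathcal N\subseteq\mathcal P_0$. Moving along it, we may assume $L(z)\in\mathcal P_0$, which forces $v(z)\notin\mathcal U$.

  The open segment from $(G_xr,r)$ to $z$ then contains a point $p$ with $v(p)\in\{\underline u,\overline u\}$. At $p$ the two inputs agree. By convexity and Lemma 2, the output at $p$ lies in $\operatorname{Int}\mathcal Y$, and $L(p)$ is interior to its slice of $\mathcal P_0$. By continuity, the points of the segment just beyond $p$ belong to $\mathcal P_1$. They have $v\notin\mathcal U$, so they are not in $\mathcal P_0$. ∎

The update (6) is explicit, and the recursion can be stopped at any step. It needs neither the empty set prevention nor the erosion prevention of [11].

### C. Size of the Polytopes

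This subsection is not needed for the preceding results. Let $\mathcal M=\bigcap_j\Phi^j(\mathcal Z)$. It consists of the points of $\mathcal Z$ from which the output constraints hold forever, however the input switches between $v$ and $\sigma(v)$.

The row recursion of [11], if run without deleting rows, eventually imposes every initial row along every sequence of the three affine dynamics. Its limit therefore lies in $\mathcal M$. The next result shows that (5) exhausts $\mathcal M$ up to closure. It is a counterpart of the convergence result in [10].

**Proposition 4.** *The closure of $\bigcup_i\mathcal P_i$ is $\mathcal M$.*

*Proof.* The map $\Phi$ commutes with intersections, so $\Phi(\mathcal M)=\mathcal M$. By (6) and Lemma 1, $\mathcal M$ is convex and compact. It contains $\mathcal P_i$, because $\mathcal P_i\subseteq\Phi^j(\mathcal P_i)\subseteq\Phi^j(\mathcal Z)$ for all $j$.

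Fix $r$, and translate the state, the input, and the input limits so that the equilibrium is at zero. Then $v(x)=-Kx$, $L=\hat A$, and $\underline u<0<\overline u$. The slice $M$ of $\mathcal M$ is a compact convex neighborhood of $0$, invariant under $L$ and $F$.

Fix $\lambda\in(0,1)$, and choose $\theta\in(0,1)$ with $\theta\,v(M)\subseteq(1-\lambda)[\underline u,\overline u]$. We claim that, for $0<\mu\le\lambda$ and $x\in\mu M$,

$$Lx,\ F(x)\ \in\ \theta Lx+(1-\theta)\mu M\ \subseteq\ \mu M.\tag{7}$$

Since $Lx\in\mu M$, only $F(x)$ with a saturated input needs checking. If $v(x)>\overline u$, then

$$F(x)=t\,Lx+(1-t)\,\mu F(x/\mu),\qquad t=\frac{(1-\mu)\overline u}{v(x)-\mu\overline u}\in[\theta,1].$$

Both $Lx$ and $\mu F(x/\mu)$ lie in $\mu M$, so (7) follows by convexity. The case $v(x)<\underline u$ is symmetric.

By induction, any $m$ steps of $L$ or $F$ send $x$ into $\theta^mL^mx+(1-\theta^m)\mu M$. Choose $m$ with $L^mM\subseteq\frac12M$. Any $m$ steps then send $\mu M$ into $(1-\theta^m/2)\mu M$. Repeating this, there is $i$ such that any $i$ steps send $\lambda M$ into the slice of $\mathcal N$. The outputs along the way are admissible, so $\lambda M$ lies in the slice of $\mathcal P_i$. Letting $\lambda\to1$ completes the proof. ∎

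## VI. Numerical Examples

All the computations below are exact. Take $0<\epsilon<\frac23$ and

$$A=2,\quad B=C=1,\quad D=0,\quad K=\tfrac32,\quad \mathcal U=[-1,1],\quad \mathcal Y=[-2,2].$$

With $G_x=1$ and $G_u=-1$, we get $\mathcal R=[-1,1]$, $\gamma=\frac32$, and

$$v(z)=\tfrac12(r-3x),\qquad L(z)=\bigl(\tfrac12(x+r),\,r\bigr).$$

The slice of $\mathcal S$ is $[\frac{r-2}3,\frac{r+2}3]$, which lies in $(-1,1)$ and contains $r$. Hence $\tilde{\mathcal O}_\infty=\mathcal S$. With $c=1-\epsilon/2$, the constraints (1) give

$$\mathcal X=\mathcal S\cup\{z\in\mathcal Z\mid |x|\le c\}.$$

Each slice of $\mathcal X$ is again an interval in $(-1,1)$ containing $r$. For $-1<x<r$, the next state is $\min\{2x+1,\frac12(x+r)\}\in(x,r)$. The case $r<x<1$ is symmetric. All trajectories starting in $\mathcal X$ thus remain there and converge monotonically to $x=r$. So $\mathcal X$ contains no limit cycle of any kind, and $\tilde\Omega_\infty=\mathcal X$.

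### A. Failure of Convexity

The point

$$p=(-1+\tfrac\epsilon3,\ -1+\epsilon)$$

has $v(p)=1$, so it belongs to $\tilde{\mathcal O}_\infty\cap\overline{\mathcal S}$. Its state is less than $-c$. The point $q=(-c,0)\in\mathcal X$ has $v(q)>1$. The midpoint of $p$ and $q$ has $v>1$ and $x<-c$, so it lies outside $\mathcal X$. Hence $\tilde\Omega_\infty$ is not convex.

### B. Failure of the Row Recursion

The row $x\ge-c$ is one of the initial rows of the upper-saturated region. In [11, Algorithms 1–3], row reduction and empty set prevention act only on propagated rows, so they keep it.

Erosion prevention [11, Eq. (48)] withholds a row from sharing only if it holds at every point of $\overline{\mathcal S}$ that satisfies the output rows of the non-saturated region. The point $p$ is such a point, and it violates $x\ge-c$. The row is therefore shared, after which $p$ belongs to none of the three regional sets.

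Thus, with or without the elimination steps, the limit of the row recursion does not contain $\tilde{\mathcal O}_\infty$.

### C. Comparison With the Polytopes

For the same system, (5) and (6) give by induction

$$\mathcal P_i=\Bigl\{z\in\mathcal Z\ \Big|\ -1+\frac{1+r}{3\cdot2^i}\le x\le1-\frac{1-r}{3\cdot2^i}\Bigr\}.$$

These quadrilaterals contain all of $\tilde\Omega_\infty$ once $2^i\ge4/(3\epsilon)$.

Finally, strict enlargement does require a hypothesis. If $\mathcal Y$ is replaced by $[-\frac14,\frac14]$, every safe point of $\mathcal Z$ has $|v|\le\frac12$. Then $\Omega_\infty\cap\mathcal Z=\tilde{\mathcal O}_\infty$, and no construction within $\mathcal Z$ can give a larger admissible set.

## VII. Conclusion

The main result of [11] does not hold as printed, but it has two corrections with short proofs. For the set defined by trajectories, the absence of limit cycles in the sense of Section III-C gives a finite union of polytopes after finitely many steps. The recursion of [10] gives convex polytopes without that hypothesis, and these strictly enlarge the tightened MOAS unless the input constraint is redundant. We make no claim about the termination of Algorithm 3 of [11], or about its correctness for systems without control authority constraints.

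## References

[1] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Autom. Control*, vol. 36, no. 9, pp. 1008–1020, 1991.

[2] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, vol. 75, pp. 306–328, 2017.

[3] S. V. Raković, P. Grieder, M. Kvasnica, D. Q. Mayne, and M. Morari, "Computation of invariant sets for piecewise affine discrete time systems subject to bounded disturbances," in *IEEE Conf. on Decision and Control*, 2004.

[4] K. Hirata and Y. Ohta, "Exact determinations of the maximal output admissible set for a class of nonlinear systems," *Automatica*, vol. 44, no. 2, pp. 526–533, 2008.

[5] S. V. Raković and M. E. Villanueva, "The maximal positively invariant set: Polynomial setting," arXiv:1712.01150, 2017.

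[6] K. Wang and D. Axehill, "The maximal robust positively invariant set for linear difference inclusions," arXiv:2609.39499, 2026.

[7] J. De Doná, M. Seron, D. Mayne, and G. Goodwin, "Enlarged terminal sets guaranteeing stability of receding horizon control," *Systems & Control Letters*, vol. 47, no. 1, pp. 57–63, 2002.

[8] A. Cotorruelo, D. Limon, and E. Garone, "Output admissible sets and reference governors: Saturations are not constraints!," *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 1192–1196, 2020.

[9] B. E. A. Milani, "Computation of contractive polyhedra for discrete-time linear systems with saturating controls," *Int. J. Control*, vol. 75, no. 16–17, pp. 1311–1320, 2002.

[10] T. Alamo, A. Cepeda, D. Limon, and E. F. Camacho, "A new concept of invariance for saturated systems," *Automatica*, vol. 42, no. 9, pp. 1515–1521, 2006.

[11] Y. Gautam and M. M. Nicotra, "Finite-time computation of polyhedral input-saturated output-admissible sets," arXiv:2311.16427, 2023.
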